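# Sharp limits of product-state witnesses of coherence in readout noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of readout noise usually assume that the detector is classical, meaning that its effects are diagonal in the computational basis. Tuziemski et al. measure departures from this assumption by the average-case coherence strength, and witness them with products of Pauli $X$ and $Y$ eigenstates. We determine how far such witnesses can be improved, assuming ideal state preparation.

For $2^{-N}\le\epsilon\le 1/10$, we construct an $N$-qubit detector of coherence strength at least $\epsilon$ whose statistics on every fully separable input are within total variation distance $\exp(-\Omega(\sqrt{N\log(1/\epsilon)}))$ of those of its diagonal part. A GHZ-type input gives distance $1/2$. We then prove that no detector hides its coherence better, up to the constant in the exponent. The matching witness uses random products of Pauli eigenstates, with the $Z$ basis chosen with probability of order $\sqrt{\log(1/\epsilon)/N}$.

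Consequently, for fixed $\epsilon$, classicality of an unknown $2^N$-outcome detector can be tested with $2^{2N/3+O(\sqrt N)}$ product-state shots. If all effects have unit trace, $2^{N/2+O(\sqrt N)}$ shots suffice, which matches the leading exponent of a known lower bound for arbitrary protocols.

## I. Introduction

Readout errors are commonly modelled as a stochastic map applied to the outcome of an ideal measurement [2,3]. Such a model ignores the off-diagonal elements of the detector's effects, whose size and consequences are studied in [2,5,6]. Validating the model therefore requires a check that these elements are small. The check should use only single-qubit gates, since entangling gates introduce errors comparable to the ones being measured.

Tuziemski et al. [1, Proposition 1] proposed a witness of this kind. It compares the statistics of two products of $X,Y$ eigenstates and converts their difference into a lower bound on the coherence strength. On two-qubit reductions, it found coherent errors in a Rigetti device and nothing significant in an IBM device. The bound works in one direction only, so it does not say what a null result implies. This raises the question of how much coherence can escape this witness, or any other witness built from product states.

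Existing guarantees leave a wide gap. Inputs from an entangled 4-design give a signal proportional to the coherence strength [4], whereas general bounds for local measurements lose a factor exponential in $N$ [7]. Full tomography in the average-case distance with product inputs takes $O(10^N/\epsilon^2)$ shots [8]. For states, nonadaptive single-qubit measurements can need exponentially many copies even to certify a pure target [9]. Single-qubit tests of the coherence of particular states, such as $W$ states, are studied in [10].

In this work we show that the loss caused by product inputs is a stretched exponential, $\exp(\Theta(\sqrt{N\log(1/\epsilon)}))$, in the worst case over detectors of coherence strength at least $\epsilon\in[2^{-N},1/10]$. Neither Pauli ensemble of [1] achieves this. A different weighting of the same six single-qubit states does.

Several ingredients come from earlier work. Bounding a polynomial through its values on a short arc, and building hard instances from signed measures with vanishing moments, are methods of classical population recovery [11,12], following Borwein and Erdélyi [13]. Tracking heavy substrings is also standard there. Conditioning on single-qubit outcomes to isolate a subsystem is used in state certification [14]. Our example relies on the approximate degree of OR [15]. The new steps are a dimension-free bound for an operator-valued deformation, a covering argument that turns it into control of the Hilbert–Schmidt norm, and a detector that defeats all product inputs at once.

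### 1. Basic definitions

Let $d=2^N$. A detector is a finite POVM $\mathsf M=\{M_x\}$ on $N$ qubits. Its outcome distribution on a state $\Psi$ is $\mathbf p(\mathsf M,\Psi)=(\operatorname{tr}M_x\Psi)_x$. We write $\|\cdot\|$ for the operator norm and $\mathrm{TVD}$ for the total variation distance.

The dephasing map $\Phi$ deletes all off-diagonal elements, and acts on a POVM effect by effect. A detector is *classical* if $\Phi(\mathsf M)=\mathsf M$. As in [1], the reduced POVM on a set $A$ of qubits has effects $2^{-|\bar A|}\sum_{x_{\bar A}}\operatorname{tr}_{\bar A}M_{x_Ax_{\bar A}}$.

### 2. Coherence strength and its witnesses

The coherence strength [1] is the average-case distance [4] between $\mathsf M$ and $\Phi(\mathsf M)$:

$$\mathrm{CS}(\mathsf M)=\frac1{2d}\sum_x\|M_x-\Phi(M_x)\|_{\rm HS}.$$

We define the *signal* of an input $\Psi$ as

$$W(\mathsf M,\Psi)=\mathrm{TVD}\big(\mathbf p(\mathsf M,\Psi),\mathbf p(\Phi(\mathsf M),\Psi)\big).$$

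It is accessible in experiment because $\mathbf p(\Phi(\mathsf M),\Psi)=\mathbf p(\mathsf M,\Phi(\Psi))$.

The signal also governs two-state witnesses such as that of [1]. If $\Psi$ and $\Psi'$ have the same diagonal, their statistics differ by at most $W(\mathsf M,\Psi)+W(\mathsf M,\Psi')$. If $\Psi'$ is obtained from $\Psi$ by a uniformly random pattern of $Z$ gates, then by convexity the mean difference is at least $W(\mathsf M,\Psi)$.

## II. Results

Throughout the paper,

$$2^{-N}\le\epsilon\le\tfrac1{10},\qquad \lambda=\log_2(1/\epsilon),\qquad m=\sqrt{N\lambda}.\tag{1}$$

In particular $3<\lambda\le m\le N$. The symbols $c,C$ in exponents denote positive universal constants.

### A. A witness that detects every coherent detector

Let $\mu_p$ be the following ensemble of product states. Independently, each qubit is prepared in a uniformly random $Z$ eigenstate with probability $p$, and in a uniformly random $X$ or $Y$ eigenstate otherwise. Put

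$$W_p(\mathsf M)=\mathbb E_{\Psi\sim\mu_p}W(\mathsf M,\Psi).$$

The witness of [1] uses $p=0$, and its overlapping tomography uses $p=1/3$.

**Theorem 1.** *Assume (1) and let $p=\frac14\sqrt{\lambda/N}$. Every $N$-qubit detector with $\mathrm{CS}(\mathsf M)\ge\epsilon$ satisfies*

$$W_p(\mathsf M)\ge e^{-Cm}.$$

No locality of the noise is assumed. The theorem follows from an inequality for states, proved in Appendix A.

**Proposition 1.** *Assume (1) and let $p=\frac14\sqrt{\lambda/N}$. Let $\rho$ be an $N$-qubit state and $\Delta=\rho-\Phi(\rho)$. If*

$$\eta(\rho):=\mathbb E_{\Psi\sim\mu_p}\big|d\operatorname{tr}(\Delta\Psi)\big|\le e^{-6000m},$$

*then $\|\Delta\|_{\rm HS}\le\epsilon$.*

Here $\eta(\rho)$ is the $\ell_1$ distance between the outcome distributions of $\rho$ and $\Phi(\rho)$ under one fixed product measurement.

### B. A detector that hides from all separable inputs

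**Theorem 2.** *Assume (1). There is an $N$-qubit detector $\mathsf M$ with $2^N$ outcomes, a mixture of measurements in orthonormal bases, such that $\mathrm{CS}(\mathsf M)\ge\epsilon$ and:*

1. *$W(\mathsf M,\Psi)\le e^{-cm}$ for every fully separable $\Psi$;*
2. *$W(\mathsf M,\Psi)=0$ for every product of $X,Y$ eigenstates;*
3. *every reduced POVM on at most $2\lfloor (N-1)/3\rfloor$ qubits is classical;*
4. *$W(\mathsf M,\Psi)=1/2$ for an equal superposition of two computational basis states.*

Theorems 1 and 2 together give our main result. In the range (1), for detectors with $2^N$ outcomes,

$$\inf_{\mathsf M:\ \mathrm{CS}(\mathsf M)\ge\epsilon}\ \ \max_{\Psi\ \text{fully separable}}W(\mathsf M,\Psi)=\exp\Big(-\Theta\big(\sqrt{N\log(1/\epsilon)}\big)\Big).\tag{2}$$

Equation (2) fixes the cost of telling a *known* detector from its diagonal part. By Theorem 1, $O(e^{2Cm})$ shots of a suitable product input always suffice. For the detector of Theorem 2, a shot-by-shot coupling bounds the distance between transcripts of $t$ adaptively chosen separable inputs by $te^{-cm}$. Hence $\Omega(e^{cm})$ such shots are necessary, while $O(1)$ GHZ-type inputs suffice.

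Three remarks describe the scope of these results.

- **The scale of $p$ is forced.** The GHZ-basis measurement has $\mathrm{CS}=1/(2\sqrt2)$, and a single $Z$ eigenstate removes its signal. Thus $W_p\le e^{-Np}$ for it. For the detector of Theorem 2, we show that $W_p\le(eNp/k)^k$ with $k=\Omega(m)$. A guarantee $e^{-O(m)}$ for all detectors therefore requires $Np=\Theta(m)$.
- **The example can be close to ideal.** Mixing it, with weight $\gamma$, into the computational basis measurement multiplies the coherence strength and all signals by $\gamma$.
- **The average-case distance matters.** The POVM $\frac12[\mathbb I\pm(|0\rangle\langle1|^{\otimes N}+\mathrm{h.c.})]$ is at worst-case distance $1/2$ from its diagonal part, but its signal on product inputs is at most $2^{-N}$.

### C. Purely unitary errors

The example combines coherent and stochastic errors. A unitary error followed by ideal readout cannot hide nearly as well.

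**Proposition 2.** *If all effects of $\mathsf M$ have rank at most one, then*

$$W_{1/(N+1)}(\mathsf M)\ge\frac{\mathrm{CS}(\mathsf M)^2}{5N}.$$

### D. Testing an unknown detector

**Theorem 3.** *Assume (1), and let $\mathsf M$ be an unknown detector with $d=2^N$ outcomes. Using nonadaptively chosen products of Pauli eigenstates, one can distinguish $\mathrm{CS}(\mathsf M)=0$ from $\mathrm{CS}(\mathsf M)\ge\epsilon$ with probability at least $2/3$ using $d^{2/3}e^{O(m)}$ shots. Under the promise that $\operatorname{tr}M_x=1$ for all $x$, $d^{1/2}e^{O(m)}$ shots suffice.*

For $\log(1/\epsilon)=o(N)$, the second bound is $d^{1/2+o(1)}$. This exponent is optimal even for adaptive, entangled protocols, by a theorem of Liu, Ye, Cai and Eisert [16]. Proposition 2 and Theorem 3 are proved in Appendix B.

## III. Discussion

A vanishing $X,Y$ witness does not certify that readout noise is classical, even when all reductions to about two thirds of the qubits are exactly diagonal. Preparing about $\sqrt{N\log(1/\epsilon)}$ random qubits in the $Z$ basis repairs the witness without any new gates. No separable input improves its worst-case guarantee by more than a constant factor in the exponent.

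We have not optimized the constants, and Theorem 1 should be read as a statement about scaling. Proposition 2 has a small explicit constant. The detector of Theorem 2 is highly nonlocal, so better guarantees may hold under assumptions on the range of cross-talk.

Two questions remain open. The first is how (2) changes when inputs may be entangled within small blocks. The second is the exact testing exponent without the unit-trace promise, which our results place between $1/2$ and $2/3$.

## IV. Methods

### 1. Proof of Theorem 1

Omit zero effects, and write $q_x=\operatorname{tr}M_x/d$, $\rho_x=M_x/\operatorname{tr}M_x$ and $\Delta_x=\rho_x-\Phi(\rho_x)$. Then $q$ is a probability distribution, $\|\Delta_x\|_{\rm HS}\le1$, and

$$\mathrm{CS}(\mathsf M)=\tfrac12\sum_xq_x\|\Delta_x\|_{\rm HS},\qquad W_p(\mathsf M)=\tfrac12\sum_xq_x\,\eta(\rho_x).\tag{3}$$

By Markov's inequality, the outcomes with $\eta(\rho_x)>e^{-6000m}$ have total weight at most $2W_p\,e^{6000m}$. Proposition 1 applies to all other outcomes. Therefore

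$$\epsilon\le\mathrm{CS}(\mathsf M)\le\epsilon/2+W_p\,e^{6000m}.$$

Since $\epsilon/2\ge e^{-m}$, the theorem holds with $C=6001$. ∎

### 2. Proof of Theorem 2

**A signed measure.** Let $n=\lfloor(N-1)/3\rfloor$, so that $n\ge N/6$. We claim that there are $\nu:\{0,1\}^n\to\mathbb R$ and a positive integer $k=\Omega(m)$ such that

$$\|\nu\|_1=1,\qquad \nu(0)\ge2\sqrt2\,\epsilon,\qquad \hat\nu(S):=\sum_u\nu(u)(-1)^{\sum_{j\in S}u_j}=0\quad\text{for }|S|<k.\tag{4}$$

Put $\delta=2\sqrt2\epsilon<1/3$. If $\delta\le2^{-n}$, take $\nu(u)=2^{-n}(-1)^{|u|}$ and $k=n$.

Otherwise we use the following result [15]. For $2^{-n}\le\delta\le1/3$, the least degree $k$ of a real polynomial that approximates OR on $\{0,1\}^n$ with pointwise error $\delta$ is $\Theta(\sqrt{n\log(1/\delta)})$. The indicator of $u=0$ equals $1-\mathrm{OR}$, so its $\ell_\infty$ distance from polynomials of degree less than $k$ exceeds $\delta$. Duality of $\ell_1$ and $\ell_\infty$ gives (4). Since $\log_2(1/\delta)\ge\lambda/2$, we have $k=\Omega(m)$.

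**The detector.** Divide the qubits into a reference qubit $0$, selector qubits $1,\dots,n$, data qubits $(j,0),(j,1)$ for $1\le j\le n$, and at most two spare qubits. A string $x$ determines a label $a\in\{0,1\}^n$ through $a_j=x_0\oplus x_j$. The label defines two disjoint registers,

$$A_a=\{(j,a_j)\}_{j},\qquad G_a=\{0,1,\dots,n\}\cup\{(j,1-a_j)\}_j .$$

Let $x^u$ be $x$ with $u\in\{0,1\}^n$ added on $A_a$, and let $\tilde x$ be $x$ with all bits of $G_a$ flipped. Both operations preserve the label. For $\nu(u)\ne0$, define

$$|v_{x,u}\rangle=\frac{|x^u\rangle+(-1)^{x_0}\operatorname{sgn}\nu(u)\,|\tilde x^u\rangle}{\sqrt2},\qquad M_x=\sum_u|\nu(u)|\;|v_{x,u}\rangle\langle v_{x,u}|.$$

For fixed $u$, the map $x\mapsto x^u$ is a bijection. The vectors $v_{x,u}$ and $v_{\tilde x,u}$ are orthogonal because $\tilde x_0\neq x_0$. So $\{v_{x,u}\}_x$ is an orthonormal basis, and $\mathsf M$ is a mixture of basis measurements. Its off-diagonal part is

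$$M_x-\Phi(M_x)=\frac{(-1)^{x_0}}2\sum_u\nu(u)\big(|x^u\rangle\langle\tilde x^u|+\mathrm{h.c.}\big).\tag{5}$$

It follows that $\mathrm{CS}(\mathsf M)=\|\nu\|_2/(2\sqrt2)\ge\epsilon$.

Each term of (5) is off-diagonal on all $2n+1$ qubits of $G_a$, so it vanishes when any of them is traced out. This proves item 3.

On the input $(|y\rangle+|\tilde y\rangle)/\sqrt2$, the expectation of (5) has modulus $|\nu(u)|/2$ for $x\in\{y^u,\tilde y^u\}$, and is zero for all other outcomes. The signal is therefore $\|\nu\|_1/2$, which proves item 4.

**Separable inputs.** By convexity it suffices to consider a pure product state $\bigotimes_i\psi_i$. Put $\theta_i=\langle\psi_i|Z|\psi_i\rangle$ and

$$r_i=2|\psi_i(0)\psi_i(1)|=\sqrt{1-\theta_i^2}.$$

The expectation of (5) factorizes over the registers. The factor from $G_a$ has modulus at most $\prod_{i\in G_a}(r_i/2)$, and exactly $2^{|G_a|-n}$ assignments on $G_a$ have label $a$. The factors from the spare qubits sum to one. Summing over outcomes gives

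$$W\le\frac12\,\mathbb E_a\Big[\kappa_a\prod_{i\in G_a}r_i\Big],\qquad \kappa_a=\sum_{y\in\{0,1\}^n}\Big|\sum_u\nu(u)\prod_j\frac{1+(-1)^{y_j+u_j}\theta_{(j,a_j)}}2\Big|.\tag{6}$$

The label $a$ in (6) is uniform, whatever the input is. This is what prevents a product state from being tailored to the two registers.

Let $s$ be the sum of $\theta_i^2$ over all data qubits. Since $r_i\le1-\theta_i^2/2$,

$$\mathbb E_a\prod_{i\in G_a}r_i\le\prod_j\frac{r_{(j,0)}+r_{(j,1)}}2\le e^{-s/4}.$$

The triangle inequality gives $\kappa_a\le1$. Cauchy–Schwarz, Parseval's identity and (4) give

$$\kappa_a^2\le\sum_{|S|\ge k}\prod_{j\in S}\theta_{(j,a_j)}^2\le2^{-k}\prod_j\big(1+2\theta_{(j,a_j)}^2\big)\le2^{-k}e^{2s}.\tag{7}$$

Hence $\kappa_a\le\kappa_a^{1/4}\le2^{-k/8}e^{s/4}$. Substituting in (6) yields $W\le2^{-k/8}$, which is item 1.

Finally, the first sum in (7) vanishes for a product of Pauli eigenstates with fewer than $k$ qubits in the $Z$ basis. This proves item 2, and also the bound $W_p\le\binom Nkp^k\le(eNp/k)^k$ used in Sec. II B. ∎

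## Appendix A: Proof of Proposition 1

Write $\sigma=\Phi(\rho)$, $\Delta=\rho-\sigma$ and $\eta=\eta(\rho)$. We identify $\sigma$ with a distribution on $\{0,1\}^N$, and write $\sigma_T$ for its marginal on a set $T$ of qubits. For a set $B$ of strings, $P_B$ is the projector onto their span.

We first show that a small $\eta$ controls conditional blocks of $\Delta$ on unions of small Hamming balls. We then cover almost all the mass of $\sigma$ by such sets.

For $A\ge0$, the identity $\|P_BAP_B\|=\|A^{1/2}P_BA^{1/2}\|$ gives

$$B\subseteq\bigcup_iB_i\quad\Longrightarrow\quad\|P_BAP_B\|\le\sum_i\|P_{B_i}AP_{B_i}\|.\tag{A1}$$

### 1. Conditional operators

Let $\eta_S$ be the mean of $|d\operatorname{tr}(\Delta\Psi)|$ given that exactly the qubits in $S$ are prepared in the $Z$ basis. The conditional mean of $d\Psi$ is $\mathbb I$, so $\eta_S\le2$. Moreover,

$$\eta=\sum_S\mu(S)\eta_S,\qquad \mu(S)=p^{|S|}(1-p)^{N-|S|}.$$

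Fix $T$, and let $w$ be a uniformly random product of $X,Y$ eigenstates on the complement $\bar T$. For an operator $A$ on $N$ qubits, define an operator on $T$ by

$$A_w=2^{|\bar T|}\langle w|A|w\rangle .$$

Then $\mathbb E_w\operatorname{tr}A_w=\operatorname{tr}A$, and $\sigma_w=\sigma_T$ for every $w$.

If $A\ge0$ has top eigenvector $\varphi$, then $A_w\ge\|A\|\,(|\varphi\rangle\langle\varphi|)_w$. The operator $(|\varphi\rangle\langle\varphi|)_w$ has rank at most one and mean trace one. Hence $\|A\|\le\mathbb E_w\|A_w\|$. For $B\subseteq\{0,1\}^T$ this gives

$$\|(P_B\otimes\mathbb I)\rho(P_B\otimes\mathbb I)\|\le\max_{b\in B}\sigma_T(b)+\mathbb E_w\|P_B\Delta_wP_B\|.\tag{A2}$$

**Lemma 1.** *Let $L=|0\rangle\langle1|$ and $S\subseteq T$. Let $O=\bigotimes_{j\in T}O_j$, where $O_j=Z$ on $S$ and $O_j\in\{\mathbb I,L,L^\dagger\}$ elsewhere. Then $\mathbb E_w|\operatorname{tr}(\Delta_wO)|\le\eta_S$.*

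*Proof.* A random $Z$ eigenstate satisfies $2\psi=\mathbb I+sZ$ with a uniform sign $s$, so $Z=\mathbb E[s\,2\psi]$. A random $X,Y$ eigenstate satisfies $2\psi=\mathbb I+e^{-i\alpha}L+e^{i\alpha}L^\dagger$, with $\alpha$ a uniform multiple of $\pi/2$. Averaging it with the weights $1$, $e^{i\alpha}$ and $e^{-i\alpha}$ gives $\mathbb I$, $L$ and $L^\dagger$, respectively. Thus

$$\operatorname{tr}(\Delta_wO)=\mathbb E_{\psi_T}\big[h\,d\operatorname{tr}\big(\Delta(\psi_T\otimes |w\rangle\langle w|)\big)\big]$$

for a weight $h$ of modulus one. Take absolute values and average over $w$. ∎

### 2. An analytic deformation

For $z\in\mathbb C$, let $F_z$ be the tensor product over $T$ of the single-qubit maps $A\mapsto A+z(LAL^\dagger+L^\dagger AL)$. In particular, $F_0$ is the identity. With $L_U=\prod_{j\in U}L_j$,

$$F_z(A)=\sum_{U\cap V=\emptyset}z^{|U|+|V|}\,(L_U^\dagger L_V)\,A\,(L_U^\dagger L_V)^\dagger .\tag{A3}$$

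The next bound does not depend on the number of qubits.

**Lemma 2.** *Let $B\subseteq\{0,1\}^T$ be covered by $R$ Hamming balls of radius $D$. For $A\ge0$ and $|z|<1$,*

$$\|P_BF_z(A)P_B\|\le R\Big(\frac2{1-|z|}\Big)^{D}\operatorname{tr}A .$$

*Proof.* Put $r=|z|$. Cauchy–Schwarz applied to (A3) gives

$$|\langle\chi|F_z(A)|\chi'\rangle|^2\le\langle\chi|F_r(A)|\chi\rangle\,\langle\chi'|F_r(A)|\chi'\rangle .$$

We may therefore replace $z$ by $r$, and $F_r(A)\ge0$. By (A1) it suffices to treat one ball. Its centre can be taken to be $0$, because $F_r$ commutes with conjugation by bit flips. By linearity, we may also take $A=|\varphi\rangle\langle\varphi|$ with $\|\varphi\|=1$.

Let $P$ project onto the ball, and let $\chi$ be a unit vector in its range. Each $L_U\chi$ also lies in this range. Dropping the condition $U\cap V=\emptyset$, we obtain

$$\langle\chi|F_r(A)|\chi\rangle\le\sum_{U,V}r^{|U|+|V|}|\langle L_U\chi|L_V\varphi\rangle|^2\le\Big(\sum_Ur^{|U|}\|L_U\chi\|^2\Big)\Big(\sum_Vr^{|V|}\|PL_V\varphi\|^2\Big).$$

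The first factor equals $\sum_y|\chi_y|^2(1+r)^{|y|}$, which is at most $2^D$. The second equals

$$\sum_y|\varphi_y|^2\sum_{j\le D}\binom{|y|}jr^{|y|-j}\le(1-r)^{-D},$$

where we used $\sum_j\binom{|y|}j(1-r)^jr^{|y|-j}=1$. ∎

**Lemma 3.** *Let $B$ be as in Lemma 2, and let $0<p\le1/2$ and $0<\beta\le\pi$. Then*

$$\mathbb E_w\|P_B\Delta_wP_B\|\le2R\cdot288^D\,\gamma^{\beta/10},\qquad\text{where}\quad\gamma=|B|^2\sqrt{2\eta}\;e^{Np+|T|\beta^2/p}.$$

*Proof.* Put $g(z)=\mathbb E_w\|P_BF_z(\Delta_w)P_B\|$. We must bound $g(0)$. Since $g(0)\le2$, we may assume $\gamma\le1$.

We first bound $g$ near $z=1$. For $b,b'\in\{0,1\}^T$ we have $\langle b|F_z(A)|b'\rangle=\operatorname{tr}(A\bigotimes_jO_j)$, where

$$O_j=\begin{cases}|b'_j\rangle\langle b_j|,&b_j\ne b'_j,\\[2pt] \frac{1+z}2\,\mathbb I+(-1)^{b_j}\frac{1-z}2\,Z,&b_j=b'_j.\end{cases}$$

Suppose that $|z|\le1$ and $|1-z|\le\beta$. Expand the product and apply Lemma 1. Then use Cauchy–Schwarz and $\eta_S^2\le2\eta_S$:

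$$\begin{aligned}\mathbb E_w|\langle b|F_z(\Delta_w)|b'\rangle|&\le\sum_{S\subseteq T}\beta^{|S|}\eta_S\le\sqrt{2\eta}\,\Big(\sum_{S\subseteq T}\frac{\beta^{2|S|}}{\mu(S)}\Big)^{1/2}\\&\le\sqrt{2\eta}\,(1-p)^{-N/2}\,(1+\beta^2/p)^{|T|/2}.\end{aligned}$$

Summing over $b,b'\in B$, and using $(1-p)^{-1/2}\le e^{p}$, gives $g(z)\le\gamma$ for these $z$.

Now consider the circle $z(t)=(1+2e^{it})/3$ with $|t|\le\pi$. It encloses $0$ and touches the unit circle at $1$. On it, $|1-z|\le|t|$ and $1-|z|^2=\frac89\sin^2(t/2)$. Thus $g\le\gamma$ on the arc $|t|\le\beta$. For every $t\neq0$, Lemma 2 applied to $\rho_w$ and to $\sigma_T$ gives

$$\ln g(z(t))\le H(t):=\ln(2R)+D\ln\tfrac92-D\ln\sin^2(t/2).$$

The function $g$ is the norm of a vector-valued polynomial, so $\ln g$ is subharmonic. The Poisson kernel of our circle at the point $0$ is $K(t)=3/(5+4\cos t)$, with respect to $dt/2\pi$. It takes values in $[1/3,3]$, so the arc has harmonic measure at least $\beta/(3\pi)\ge\beta/10$. Since $H\ge0$ and $\ln\gamma\le0$,

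$$\ln g(0)\le\frac\beta{10}\ln\gamma+\int_{-\pi}^{\pi}H(t)K(t)\frac{dt}{2\pi}\le\frac\beta{10}\ln\gamma+\ln(2R)+D\big(\ln\tfrac92+6\ln2\big).$$

The last step uses the fact that $-\ln\sin^2(t/2)$ has mean $2\ln2$. Finally, $\frac92\cdot2^6=288$. ∎

### 3. Covering the strings of small probability

Let $\ell=\lfloor\log_2N\rfloor+1$. For $0\le i\le\ell$, put

$$u_i=\lambda+i,\qquad\tau_i=8^{-u_i},\qquad D_i=12u_i .$$

**Lemma 4.** *There are sets $[N]=T_0\supseteq\dots\supseteq T_\ell=\emptyset$ with $|T_i|\le2^{-i}N$, and sets $B_i\subseteq\{0,1\}^{T_{i-1}}$ and $E_i\subseteq\{0,1\}^N$ for $1\le i\le\ell$, with the following properties.*

*(a) $B_i$ is covered by at most $1/\tau_i$ balls of radius $D_i$, and $\sigma_{T_{i-1}}(b)<\tau_{i-1}$ for all $b\in B_i$.*

*(b) $\sigma(E_i)\le\tau_i$.*

*(c) If $\sigma(y)<\tau_0$, then $y_{T_{i-1}}\in B_i$ or $y\in E_i$ for some $i$.*

*Proof.* Call $a\in\{0,1\}^{T_i}$ *heavy* if $\sigma_{T_i}(a)\ge\tau_i$, and *light* otherwise. Let $Y,Y'$ be independent samples from $\sigma$.

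Given $T_{i-1}$, choose a uniformly random subset of size $\lfloor|T_{i-1}|/2\rfloor$. It misses any fixed set of more than $D_i$ positions of $T_{i-1}$ with probability at most $(2/3)^{D_i}\le\tau_i^2$. We can therefore fix a subset $T_i$ of this size such that

$$\Pr\big[Y_{T_i}=Y'_{T_i}\ \text{ and }\ \operatorname{dist}(Y_{T_{i-1}},Y'_{T_{i-1}})>D_i\big]\le\tau_i^2 .\tag{A4}$$

Fix a heavy $a\in\{0,1\}^{T_i}$. By averaging over $Y'$ conditioned on $Y'_{T_i}=a$, there is a centre $z_a\in\{0,1\}^{T_{i-1}}$ with

$$\Pr\big[Y_{T_i}=a,\ \operatorname{dist}(Y_{T_{i-1}},z_a)>D_i\big]\le\tau_i^{-1}\Pr\big[Y_{T_i}=Y'_{T_i}=a,\ \operatorname{dist}(Y_{T_{i-1}},Y'_{T_{i-1}})>D_i\big].$$

Let $E_i$ consist of the strings $y$ for which $a=y_{T_i}$ is heavy and $\operatorname{dist}(y_{T_{i-1}},z_a)>D_i$. Summing over heavy $a$ and using (A4) proves (b).

Let $B_i$ consist of the light strings on $T_{i-1}$ that lie within distance $D_i$ of some centre $z_a$. There are at most $1/\tau_i$ heavy strings on $T_i$, which proves (a).

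The empty string on $T_\ell$ is heavy. So if $y$ is light on $T_0$, there is a first $i\ge1$ for which $y_{T_i}$ is heavy. This $i$ satisfies (c). ∎

### 4. Conclusion of the proof

Let $B_0=\{y:\sigma(y)\ge\tau_0\}$ and $T_{-1}=T_0$. The set $B_0$ has at most $1/\tau_0$ elements. We claim that for every $0\le i\le\ell$, with $T=T_{i-1}$,

$$\mathbb E_w\|P_{B_i}\Delta_wP_{B_i}\|\le\tau_i .\tag{A5}$$

Apply Lemma 3 with $R\le8^{u_i}$, $D=D_i$ and $\beta=pu_i/\lambda=u_i/(4m)$. Since $u_i\le\lambda+1+\log_2N\le3m$, we have $\beta\le1$ and $R\le e^{7m}$. We also have $|T|\le2^{1-i}N$ and $(u_i/\lambda)^2\le(1+i/3)^2\le2^i$. Consequently,

$$Np=\frac m4,\qquad\frac{|T|\beta^2}p\le\frac m2,\qquad|T|D_i\le24m^2 .$$

A ball of radius $D$ in $\{0,1\}^n$ has at most $e^{2\sqrt{nD}}$ points. For $D>n$ this is clear. For $D\le n$, its size is at most $t^{-D}(1+t)^n\le e^{D/t+nt}$, where $t=\sqrt{D/n}$.

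It follows that $|B_i|\le e^{17m}$, and hence $\gamma\le\sqrt\eta\,e^{36m}\le e^{-2964m}$. Therefore $\gamma^{\beta/10}\le e^{-74u_i}$. The prefactor in Lemma 3 is at most $2\cdot8^{u_i}\cdot288^{12u_i}\le e^{71u_i}$. The product is at most $e^{-3u_i}\le\tau_i$, which proves (A5).

Let $\Pi=\mathbb I-P_{B_0}$. Apply (A1) to the cover from Lemma 4(c). By (A2) and (A5), the strings with $y_{T_{i-1}}\in B_i$ contribute at most $\tau_{i-1}+\tau_i$. The set $E_i$ contributes at most $\operatorname{tr}(P_{E_i}\rho)\le\tau_i$. Thus

$$\|\Pi\rho\Pi\|\le\sum_{i\ge1}(\tau_{i-1}+2\tau_i)\le\tfrac{10}7\tau_0 .$$

We now split the entries of $\Delta$ into two groups. Those with at least one index outside $B_0$ have total squared modulus at most

$$2\operatorname{tr}(\Pi\rho^2)=2\operatorname{tr}\big(\rho\,\rho^{1/2}\Pi\rho^{1/2}\big)\le2\|\Pi\rho\Pi\|\le\tfrac{20}7\tau_0 .$$

For the remaining entries we use (A5) with $i=0$, where there is no conditioning. Since $\Delta$ has trace norm at most $2$,

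$$\|P_{B_0}\Delta P_{B_0}\|_{\rm HS}^2\le2\,\|P_{B_0}\Delta P_{B_0}\|\le2\tau_0 .$$

Altogether, $\|\Delta\|_{\rm HS}^2\le5\tau_0=5\epsilon^3\le\epsilon^2$. ∎

## Appendix B: Rank-one detectors and sample complexity

### 1. Proof of Proposition 2

Let $\rho$ be pure, and use the notation of Appendix A with $p=1/(N+1)$ and $T=\{j\}$. The single-qubit operator $\rho_w$ has rank at most one. Evaluating $\Delta_w=\rho_w-\sigma_{\{j\}}$ on a unit vector in its kernel gives

$$\min_b\sigma_{\{j\}}(b)\le\|\Delta_w\|\le\tfrac12|\operatorname{tr}\Delta_w|+\tfrac12|\operatorname{tr}(\Delta_wZ)|+|\operatorname{tr}(\Delta_wL)| .$$

By Lemma 1, the right side has mean at most $\frac32\eta_\emptyset+\frac12\eta_{\{j\}}$. For independent $Y,Y'\sim\sigma$, purity and a union bound give

$$\|\Delta\|_{\rm HS}^2=\Pr[Y\ne Y']\le2\sum_j\min_b\sigma_{\{j\}}(b)\le3N\eta_\emptyset+\sum_j\eta_{\{j\}}\le3eN\eta .$$

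The last step uses $\mu(\emptyset)\ge1/e$ and $\mu(\{j\})=\mu(\emptyset)/N$. Equation (3) and Jensen's inequality now give $W_p\ge2\,\mathrm{CS}^2/(3eN)\ge\mathrm{CS}^2/(5N)$. ∎

### 2. Proof of Theorem 3

We use two results on testing distributions [17, Proposition 2.10 and Lemma 2.3]. Consider two unknown distributions on $d$ points that are either equal or more than $\delta$ apart in $\ell_1$. The two cases can be distinguished with probability $2/3$ from $O(\max\{d^{2/3}\delta^{-4/3},d^{1/2}\delta^{-2}\})$ samples of each. If one of the distributions is known to have $\ell_2$ norm at most $b$, then $O(bd/\delta^2)$ samples suffice.

Let $\omega=e^{-Cm}$ and $p$ be as in Theorem 1. Draw $J=\lceil12/\omega\rceil$ inputs from $\mu_p$. Discard every input whose set $S$ of $Z$-basis qubits has $2^{|S|}>4e^{Np}/\omega$. Since $\mathbb E\,2^{|S|}\le e^{Np}$, each input is discarded with probability at most $\omega/4$.

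For each retained $\Psi$, test whether $\mathbf p(\mathsf M,\Psi)=\mathbf p(\mathsf M,\Phi(\Psi))$, taking $\delta=\omega/2$. The second distribution is sampled by replacing each $X,Y$ eigenstate with a fresh random computational basis state. Repeat each test $O(\log J)$ times to reduce its error probability to $1/(10J)$. Declare the detector classical if all tests accept.

A classical detector is accepted with probability at least $9/10$. If $\mathrm{CS}(\mathsf M)\ge\epsilon$, then Theorem 1 and $W\le1$ imply $\Pr[W(\mathsf M,\Psi)\ge\omega/2]\ge\omega/2$. Some retained input then has signal at least $\omega/2$, except with probability $(1-\omega/4)^J\le e^{-3}$. The detector is therefore rejected with probability greater than $2/3$. The total number of shots is $d^{2/3}e^{O(m)}$.

If $\operatorname{tr}M_x=1$ for all $x$, the matrix $\langle y|M_x|y\rangle$ is doubly stochastic, and so it is a contraction in $\ell_2$. For every retained input,

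$$\|\mathbf p(\mathsf M,\Phi(\Psi))\|_2\le\sqrt{2^{|S|}/d}\le d^{-1/2}e^{O(m)}.$$

The second tester then gives a total of $d^{1/2}e^{O(m)}$ shots. ∎

### 3. Optimality of the exponent 1/2

Theorem 1 of [16] states that any quantum protocol that receives only the detector's classical outcomes needs $\Omega(\sqrt d)$ queries to distinguish the POVM $\{\mathbb I/d\}$ from a measurement in a Haar-random basis $U$. Both have unit-trace effects, and the first is classical. The second satisfies

$$\mathrm{CS}\ge\frac12\Big(1-\frac1d\sum_{x,y}|U_{yx}|^4\Big).$$

The subtracted term has mean $2/(d+1)$. By Markov's inequality, $\mathrm{CS}\ge1/10$ with probability $1-O(1/d)$. Any tester for the unit-trace problem in Theorem 3 therefore needs $\Omega(\sqrt d)$ shots.
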